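# A Sharp Threshold for Counting Antifactors

Claude

*Autonomous unpublished manuscript*

## Abstract

An antifactor of a graph is a set of edges in which no vertex has degree one. For a fixed rational $\lambda>0$ we consider the sum of $\lambda^{|F|}$ over all antifactors $F$. If $\lambda\ge1$, this sum has a deterministic fully polynomial approximation scheme on all graphs. If $\lambda<1$, it is NP-hard to approximate within an exponential factor. We also give a randomized scheme for arbitrary sets of non-consecutive forbidden degrees, provided that each constrained vertex has an edge of unit weight and capacity to an unconstrained vertex.

## 1 Introduction

In the *general antifactor problem* each vertex $v$ of a graph $G=(V,E)$ carries a set $B_v$ of forbidden degrees, no two of them consecutive. We ask for an edge set whose degree at each $v$ avoids $B_v$. Lovász [18] settled the existence question for one forbidden degree per vertex, Cornuéjols [9] gave a polynomial-time algorithm, and Sebő [25] gave a structural characterization. Carr and Parekh [6] found a $\frac12$-integral relaxation, and singled out the case $B_v=\{1\}$ as one whose polytope was already unknown. Following them, we call the solutions in this case simply *antifactors*. They are also the generalized loops that index the loop series of belief propagation [8].

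Carr and Parekh wondered whether such problems are matching problems in disguise. For optimization they have turned out to be tractable: Dudycz and Paluch [10] solve the weighted problem by a sequence of matching computations (see also [17]), although no matching gadget expresses the constraint [26]. We examine the question for counting. Let
$$Z(G,\lambda):=\sum_{F\text{ antifactor of }G}\lambda^{|F|}.$$
The corresponding sum over matchings can be approximated efficiently for every fixed $\lambda$ [15]. By a recent result, so can the number of perfect matchings [21].

Approximation schemes are known for parity and not-all-equal constraints [20], and for log-concave degree constraints that admit degree zero in graphs of bounded degree [7]. The antifactor constraint belongs to neither class once the degree is at least three. It defines a delta-matroid, which is the case that the NP-hardness theorem of McQuillan [19] excludes. The closest work is that of Guo, Liao, Lu and Zhang [13]. Their results approximate $Z(G,\lambda)$ on cubic graphs for every $\lambda$, and they remark on the absence of a computational transition there. Their method requires a second-order recurrence, which the antifactor constraint does not satisfy from degree four on.

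Our main result is that on general graphs there is a transition, and that it occurs exactly at the unweighted problem. For $\lambda\ge1$ we give a deterministic fully polynomial approximation scheme with no bound on the degrees (Theorem 4). For each fixed rational $\lambda\in(0,1)$ approximation is NP-hard, and maximum degree four suffices when $\lambda$ is close to $1$ (Theorem 8). In addition we give a randomized scheme for general antifactors with arbitrary weights and unary capacities, under the assumption that each constrained vertex has an edge of unit weight and capacity to an unconstrained vertex (Theorem 10). We do not settle the unweighted general antifactor problem without this assumption.

### 1.1 Preliminaries

Graphs may have parallel edges and loops, and a loop adds two to the degree $d(v)$. For $S\subseteq V$, let $\nabla(S)$ be the set of edges meeting $S$, and let $d(S):=\sum_{v\in S}d(v)$. Given sets $B_v$ and positive weights $\lambda_e$, we write $Z$ for the sum of $\prod_{e\in F}\lambda_e$ over all $F\subseteq E$ whose degrees avoid the sets $B_v$. An FPTAS computes $Z$ to relative error $\epsilon$ in time polynomial in the input size and $1/\epsilon$. An FPRAS does so with probability at least $3/4$.

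We use four known facts.

**(A)** *Grace–Walsh–Szegő; see [13].* Let $R$ be a symmetric polynomial that is affine in each variable, and let $D$ be an open disc. If $R(w,\dots,w)\neq0$ for all $w\in D$, then $R$ has no zero with all coordinates in $D$.

**(B)** *Asano–Ruelle [23].* Let $K\subseteq\mathbb C$ be closed with $0\notin K$. If $\alpha+\beta w_1+\gamma w_2+\delta w_1w_2\ne0$ whenever $w_1,w_2\notin K$, then $\alpha+\delta w\neq0$ whenever $w\notin -K\cdot K$.

**(C)** *Barvinok [2, Section 2.2].* For each $\eta>0$ there is a constant $C$ with the following property. Suppose a rational polynomial $P$ of degree at most $m$ has no zero within distance $\eta$ of $[0,1]$. Then $P(1)$ can be computed to relative error $\epsilon$, in polynomial time, from the coefficients of order at most $C\log(2m/\epsilon)$.

**(D)** *[1, 4].* For some $\gamma>0$ it is NP-hard to determine the maximum cut size $\operatorname{mc}(H)$ of an $n$-vertex cubic graph $H$ to within $\gamma n$.

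## 2 Developing a zero-free region

In this section and the next, each $B_v$ is one of $\emptyset$, $\{0\}$, $\{1\}$, and every $\lambda_e\ge1$. We first apply the following rules for as long as possible.

- If $d(v)=0$, then $Z=0$ when $B_v=\{0\}$, and otherwise we delete $v$.
- If $d(v)=1$ and $B_v=\{1\}$, we delete the edge at $v$.
- If $d(v)=2$, $B_v=\{1\}$, and $v$ carries a loop $e$, we delete $v$ and $e$ and record a factor $1+\lambda_e$.
- If $d(v)=2$, $B_v=\{1\}$, and $v$ has edges $uv$ and $vu'$, we replace $v$ and these edges by an edge $uu'$ of weight $\lambda_{uv}\lambda_{vu'}$.

The rules preserve $Z$ up to the recorded factors, and they keep all weights at least $1$. The last rule is the source of the threshold, since it can turn weights below $1$ into arbitrarily small ones.

An instance to which no rule applies is *reduced*. In a reduced instance $E$ itself is feasible, so we expand around it. Let
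$$P(w):=\sum_{X:\ E\setminus X\text{ feasible}}\ \prod_{e\in X}w_e .$$
Then $Z$ is $\prod_e\lambda_e$ times the value of $P$ at $w_e=1/\lambda_e$.

We locate the zeros of $P$ by Ruelle's method [24], which has been applied to other degree constraints in [28, 13, 3]. What we need is a single disc, large enough for the method to reach $w_e=1$, that serves vertices of all degrees. Let $D$ be the open disc with diameter $(-\frac27,4)$.

**Lemma 1.** *For $w\in D$, the numbers $(1+w)^d$ and $(1+w)^d-w^d$ are nonzero for all $d\ge1$, and $(1+w)^d-dw^{d-1}$ is nonzero for all $d\geq3$.*

*Proof.* We have $-1\notin D$, and $q:=w/(1+w)$ maps $D$ onto the disc $|q-\frac15|<\frac35$. Hence $|q|<1$, and the first two claims follow. It remains to show that $dq^{d-1}(1-q)\ne1$ for $d\ge 3$.

Let $u:=|q|^2$. Since $4|q|^2+|1-q|^2=5|q-\frac15|^2+\frac45<\frac{13}5$, we have
$$\left|dq^{d-1}(1-q)\right|^2\le d^2u^{d-1}\left(\frac{13}5-4u\right)\le\frac{13d}5\left(\frac{13}{20}\right)^{d-1}\left(1-\frac1d\right)^{d-1},$$
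where the last step maximizes over $u\geq0$. The right side equals $13^5/25^4<1$ for $d=5$, and it decreases from there on.

For $d=3,4$ write $q=(4\zeta-2)/(5\zeta+5)$ with $\operatorname{Re}\zeta>0$. Multiplying $1-dq^{d-1}(1-q)$ by $(5\zeta+5)^d$ gives, respectively,
$$77\zeta^3+87\zeta^2+699\zeta+41,\qquad 369\zeta^4+1092\zeta^3+6246\zeta^2+1188\zeta+849 .$$
All coefficients are positive, and
$$87\cdot699>77\cdot41,\qquad 1092\cdot6246\cdot1188>369\cdot1188^2+1092^2\cdot849 .$$
By the Routh–Hurwitz criterion, all zeros of both polynomials have negative real part. $\square$

**Lemma 2.** *There is an absolute constant $\eta>0$ such that, for every reduced instance, $P(w)\ne0$ whenever each $w_e$ is within distance $\eta$ of $[0,1]$.*

*Proof.* Give each end of each edge its own variable. For a vertex $v$, let $R_v$ be the sum of $\prod_{i\in X}w_i$ over the sets $X$ of ends at $v$ with $d(v)-|X|\notin B_v$. Setting all its variables equal yields one of the polynomials of Lemma 1. By (A), the product $\prod_vR_v$ has no zero with all variables in $D$.

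For each edge in turn, discard the monomials that contain exactly one of its two variables, and replace the product of the two by $w_e$. The result is $P$. Let $K:=\mathbb C\setminus D$. Applying (B) at each step, with the other variables held fixed, shows that $P(w)\ne0$ when no $w_e$ lies in $-K\cdot K$.

The set $-K\cdot K$ is closed, because $K$ is closed and bounded away from $0$. So it suffices to show that this set misses $[0,1]$. Suppose that $w_1,w_2\in K$ and that $w_1w_2$ is a negative real number. Then $w_1$ and $\overline{w_2}\in K$ lie on opposite rays from the origin. The origin divides every chord of $D$ through it into two segments whose lengths have product $\frac27\cdot4$. Therefore $|w_1w_2|\ge\frac87>1$. $\square$

## 3 Polynomial-time approximability

Put $w_e:=1/\lambda_e$ and $\hat P(z):=P(zw)$. To apply (C) we need logarithmically many coefficients of $\hat P$. Patel and Regts [22] compute such coefficients by summing over connected subgraphs, which takes polynomial time when the degrees are bounded. We can dispense with that assumption, because a vertex of large degree is violated only when many edges are missing.

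**Lemma 3.** *For a reduced instance, the coefficients of $\hat P$ of order at most $k$ can be computed in time $2^{O(k)}$ times a polynomial in the input size.*

*Proof.* Say that $X\subseteq E$ *violates* $v$ if the degree of $v$ in $E\setminus X$ lies in $B_v$. For $S,T\subseteq V$ define formal power series
$$\rho_T:=\prod_{e\in\nabla(T)}\frac1{1+zw_e}\sum_{\substack{X\subseteq\nabla(T)\\ X\text{ violates every }v\in T}}\ \prod_{e\in X}zw_e,\qquad \Phi_S:=\sum_{T\subseteq S}(-1)^{|T|}\rho_T .$$
By inclusion–exclusion, $\hat P=\Phi_V\prod_e(1+zw_e)$.

In a reduced instance, a set that violates $v$ has degree at least $2d(v)/3$ at $v$. Thus $\rho_T$ has no term of order less than $d(T)/3$. In particular each $\Phi_S$ has constant term $1$, and we may define
$$\Psi_S:=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log\Phi_T,\qquad\text{so that}\qquad\log\Phi_V=\sum_{S\subseteq V}\Psi_S .$$

If $S$ splits into nonempty sets $S_1,S_2$ with no edge between them, then $\Phi_T=\Phi_{T\cap S_1}\Phi_{T\cap S_2}$ for all $T\subseteq S$, and hence $\Psi_S=0$. Next, expand each $\log\Phi_T$ into products $\rho_{T_1}\cdots\rho_{T_j}$ with nonempty $T_i\subseteq T$. The alternating sum defining $\Psi_S$ retains only the products with $\bigcup_iT_i=S$. So $\Psi_S$ has no term of order less than $d(S)/3$.

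We therefore need only the connected sets $S$ with $d(S)\le3k$. To list them, start from each vertex in turn, and repeatedly branch on whether to include the first undecided neighbor of the current set. Abandon a branch when its degree sum exceeds $3k$. Each decision can be charged to a different edge meeting the current set, so the depth is at most $3k$. For each listed set we have $|S|,|\nabla(S)|\le3k$, so $\Psi_S$ can be computed to order $k$ from the definitions with $2^{O(k)}$ operations. Summing and exponentiating gives $\Phi_V$, and then $\hat P$, to order $k$. All numbers involved have polynomial length. $\square$

---

**Algorithm 1** Approximating $Z$

Input: A graph with sets $B_v\in\{\emptyset,\{0\},\{1\}\}$, rational weights $\lambda_e\ge1$, and $\epsilon\in(0,1)$

Output: An estimate of $Z$ with relative error at most $\epsilon$

**(0)** Reduce the instance. If a rule shows that $Z=0$, return $0$. If no edge remains, return the product of the recorded factors.

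**(1)** Compute the coefficients of $\hat P$ of order at most $C\log(2|E|/\epsilon)$ by Lemma 3, where $C$ is the constant of (C) for the $\eta$ of Lemma 2.

**(2)** Estimate $\hat P(1)$ by (C).

**(3)** Return this estimate multiplied by $\prod_e\lambda_e$ and by the recorded factors.

---

**Theorem 4.** *Algorithm 1 is an FPTAS for $Z$ on all graphs with $B_v\in\{\emptyset,\{0\},\{1\}\}$ and rational weights $\lambda_e\ge1$. In particular $Z(G,\lambda)$ has an FPTAS for every rational $\lambda\ge1$.*

*Proof.* Since $0<w_e\le1$, each $zw_e$ is within distance $\eta$ of $[0,1]$ whenever $z$ is. By Lemma 2, $\hat P$ meets the hypothesis of (C). The constant $C$ is absolute, so step **(1)** takes polynomial time by Lemma 3. $\square$

This class of instances is closed under fixing an edge to be absent or present. In the second case we delete the edge, shift the sets at its ends downward, and drop negative values. Fixing the edges one at a time with their estimated conditional probabilities therefore also gives a polynomial-time approximate sampler.

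## 4 Inapproximability

We now take $B_v=\{1\}$ for all $v$ and $\lambda<1$. The plan is that of Sly [27]: build a gadget with two phases, and use the phases as the two sides of a cut. Our gadget is a weighted complete graph tuned to a first-order transition, an idea used by Goldberg and Jerrum [12] for the Potts model.

A *gadget* is a weighted graph with some dangling edges, called *terminals*. Its *signature* assigns to each 0/1 setting of the terminals the total weight of the feasible settings of its other edges.

It is convenient to allow *$f$-nodes*, which contribute a factor $f_k$ when their degree in the chosen edge set is $k$. We use two sequences,
$$f=(1,0,1,1,1,1,\dots)\qquad\text{and}\qquad f=(1,0,1,1,2,3,5,\dots).$$
A node of the first kind is an ordinary vertex.

The second sequence satisfies $f_{k+2}=f_{k+1}+f_k$, and its nodes are Fibonacci gates [5]. Such a node of degree at least two can be replaced by a tree of ordinary vertices of degree at most three, with unit weights. To see this, start with a vertex of degree two, and repeatedly attach a vertex of degree three to a terminal. Suppose $k$ of the other terminals are chosen. Then choosing $0$, $1$ or $2$ of the two new terminals gives $f_k$, $f_{k+1}$ or $f_k+f_{k+1}$, as required.

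Both sequences satisfy $0\le f_k\le2^k$, and $0<f_{k+1}\le kf_{k-1}$ for $k\ge3$. Fix either one, and let
$$p(x):=\sum_{k\ge0}f_k\frac{x^k}{k!},\qquad\varphi_c(x):=p(x)\,e^{-x^2/(2c)}.$$

**Lemma 5.** *There are $c^*\in(0,1)$ and $x^*>0$ such that $\varphi_{c^*}(0)=\varphi_{c^*}(x^*)=1$, and $|\varphi_{c^*}(x)|<1$ for every other real $x$.*

*Proof.* The function $2x^{-2}\log p(x)$ equals $1+x/3+O(x^2)$ near $0$, and it tends to $0$ as $x\to\infty$. So it attains a maximum $1/c^*>1$ on $(0,\infty)$. Thus $\varphi_{c^*}\le1$ on $[0,\infty)$, with equality at $0$ and at some $x^*>0$.

For $x>0$ the derivative of $\varphi_{c^*}$ has the sign of
$$\frac{c^*p'(x)-xp(x)}x=c^*-1+\frac{c^*x}2-\sum_{k\ge3}\left(kf_{k-1}-c^*f_{k+1}\right)\frac{x^{k-1}}{k!}.$$
This function is strictly concave, so it has at most two positive zeros. By Rolle's theorem, a second positive maximizer of $\varphi_{c^*}$ would force at least three. Finally, $|p(-x)|<p(x)$ for $x>0$, since the even and odd parts of $p$ are both positive there. $\square$

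Let $r:=p'(x^*)/p(x^*)>0$, and define functions on $\{0,1\}$ by $u_0:=(1,0)$ and $u_1:=(1,r)$. We call the gadget of the next lemma a *switch*.

**Lemma 6.** *Let $\theta\in(0,1)$, $b>0$ and an integer $s\ge1$ be given. There is a gadget of $f$-nodes with $s$ terminals, whose weights are positive integer powers of $\theta$, and whose signature $h$ satisfies, for some constant $A>0$,*
$$A\ \le\ \frac{h(y)}{\prod_iu_0(y_i)+b\prod_iu_1(y_i)}\ \le\ 2A,\quad\text{for all }y\in\{0,1\}^s. \tag{1}$$

*Proof.* Take $N\geq s$ nodes, and give one terminal to each of the first $s$. Let $\mu:=c/N$, with $c$ to be chosen below. Join each pair of nodes by $\lfloor\mu/\theta^\ell\rfloor$ edges, and put $\lfloor\mu/(2\theta^\ell)\rfloor$ loops at each node. All these edges have weight $\theta^\ell$.

The total weight of the ways to choose $i$ edges between a given pair is at most $\mu^i/i!$, and it tends to this value as $\ell\to\infty$. The same holds for loops with $\mu/2$ in place of $\mu$. In the limit, the generating function of the degree sequences is
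$$\exp\Big(\frac\mu2\Big(\sum_vz_v\Big)^2\Big)=\mathbb E\prod_ve^{Xz_v},$$
where $X$ is normal with mean $0$ and variance $\mu$. So the sequence $(k_v)$ has limiting weight $\mathbb E\prod_vX^{k_v}/k_v!$.

Suppose $j$ terminals are chosen. We multiply by the factors of the nodes and sum over all degree sequences. Since $f_k\le2^k$, dominated convergence shows that $h(y)$ tends to $\mathbb E[p'(X)^jp(X)^{N-j}]$. Up to a positive factor independent of $j$, this is
$$H_j(N,c):=\int_{\mathbb R}p'(x)^jp(x)^{N-j}e^{-Nx^2/(2c)}\,dx .$$

We now tune $c$. Fix disjoint compact intervals $I_0$ and $I_1$, centered at $0$ and $x^*$, on which $p>0$. Let $m_i(N,c):=\int_{I_i}\varphi_c^N$. On $I_0$ the function $2x^{-2}\log p(x)$, given the value $1$ at $0$, is continuous and strictly less than $1/c^*$. Hence $\max_{I_0}\varphi_c=1$ for all $c$ near $c^*$. On the other hand, $\max_{I_1}\varphi_c$ is less than $1$ for $c<c^*$ and greater than $1$ for $c>c^*$. So for fixed $c$ near $c^*$ and $N\to\infty$, the ratio $m_1/m_0$ tends to $0$ in the first case and to $\infty$ in the second. By continuity in $c$, there is a sequence $c_N\to c^*$ with $m_1(N,c_N)=b\,m_0(N,c_N)$ for all large $N$.

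Along this sequence $m_0\ge e^{-o(N)}$. Fix any neighborhood of $\{0,x^*\}$. By Lemma 5 and the bound $|p(x)|\le e^{2|x|}$, there is $\xi<1$ with $|\varphi_{c_N}|\le\xi$ outside this neighborhood for all large $N$. There, since $c_N\le1$, the integrand of $H_j$ has absolute value at most
$$\xi^{N-s}\,|p'(x)|^j\,|p(x)|^{s-j}\,e^{-sx^2/2},$$
so it contributes $o(m_0)$. Near $0$ and $x^*$ the integrand is $(p'/p)^j\varphi_{c_N}^N$, and $p'/p$ takes the values $0$ and $r$ at these two points. Shrinking the neighborhood, we obtain
$$\frac{H_j(N,c_N)}{m_0(N,c_N)}\longrightarrow\begin{cases}1+b&\text{if }j=0,\\ br^j&\text{if }1\le j\le s.\end{cases}$$
These limits are positive, and they are the denominators in (1). It remains to take $N$ large, $c=c_N$, and then $\ell$ large. $\square$

We also need a *coupler*, which favors opposite phases in the two switches that it joins.

**Lemma 7.** *For each $\omega>0$ there is a gadget of ordinary vertices, with two terminals and all weights $\omega$, whose signature is a symmetric $2\times2$ matrix with positive entries and negative determinant. For $\omega=1$ there is one of maximum degree four.*

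*Proof.* Take a vertex with two terminals, and attach $j$ identical pendant pieces to it, each by a single edge. Let $R$ be the weight of a piece with this edge present, divided by its weight with the edge absent. Put $a:=(1+R)^j$. The signature is a positive multiple of
$$\begin{pmatrix}a-jR&a-1\\a-1&a\end{pmatrix}.$$
The determinant of this matrix is $a(2-jR)-1$, which is negative once $jR\ge2$. A piece consisting of one vertex with a loop has $R=\omega^2/(1+\omega)>0$, so any large $j$ will do. For $\omega=1$, a vertex carrying two such pieces is itself a piece with $R=5/5=1$, and we may take $j=2$. $\square$

**Theorem 8.** *For every rational $\lambda\in(0,1)$ there are constants $\Delta$ and $c>1$ such that approximating $Z(G,\lambda)$ within a factor $c^{|E|}$ is NP-hard on simple bipartite graphs of maximum degree at most $\Delta$. There is $\lambda_1<1$ such that $\Delta=4$ suffices whenever $\lambda\in(\lambda_1,1)$.*

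*Proof.* We use one construction in two settings. For the first statement, take the first sequence $f$ and $\theta=\omega=\lambda^4$. For the second, take the Fibonacci sequence, $\theta=\frac12$ and $\omega=1$.

Let $M$ be the signature of the coupler, and for $\sigma,\tau\in\{0,1\}$ put
$$J_{\sigma\tau}:=\sum_{y,y'\in\{0,1\}}u_\sigma(y)\,\omega^yM_{yy'}\,\omega^{y'}u_\tau(y').$$
The matrix $J$ is symmetric with positive entries, and $\det J=(\omega r)^2\det M<0$. Hence
$$J_{\sigma\tau}=J_{00}\,\alpha^{\sigma+\tau}\beta^{|\sigma-\tau|},\qquad\text{where }\alpha:=\sqrt{J_{11}/J_{00}}\ \text{ and }\ \beta:=J_{01}/\sqrt{J_{00}J_{11}}>1 .$$
Choose an integer $k$ with $k\gamma\log\beta>\log64$, where $\gamma$ is as in (D). Fix a switch with $s=3k$ and $b=\alpha^{-3k}$. None of these choices depends on the input.

Let $H$ be a cubic graph on $n$ vertices. Take one switch for each vertex of $H$, and $k$ couplers for each edge $uv$ of $H$. Join the two terminals of each such coupler to unused terminals of the switches of $u$ and $v$, giving each resulting edge weight $\omega$.

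If the signature of each switch were exactly the denominator in (1), the total weight would be
$$\sum_{\sigma\in\{0,1\}^{V(H)}}\ \prod_vb^{\sigma_v}\prod_{uv\in E(H)}J_{\sigma_u\sigma_v}^k=J_{00}^{3kn/2}\sum_\sigma\beta^{k\operatorname{cut}(\sigma)} .$$
All terms are nonnegative and there are $2^n$ choices of $\sigma$. So (1) gives, with $A_1:=AJ_{00}^{3k/2}$,
$$A_1^n\,\beta^{k\operatorname{mc}(H)}\ \le\ Z\ \le\ 4^nA_1^n\,\beta^{k\operatorname{mc}(H)}. \tag{2}$$

In the first setting every weight is already a positive integer power of $\lambda^4$. In the second, replace the Fibonacci nodes by trees. We get a graph of maximum degree four with at most $A_2n$ edges, where $A_2$ does not depend on $\lambda$. Let $\lambda_1:=2^{-1/(4A_2)}$. For $\lambda\in(\lambda_1,1)$, round each weight down to the nearest positive integer power of $\lambda^4$. Each weight is multiplied by at least $\lambda^4$, so $Z$ decreases by a factor of at most $2^n$.

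In both settings, now replace each edge of weight $\lambda^{4i}$ by a path of $4i$ edges of weight $\lambda$. An antifactor contains all or none of such a path, so $Z$ is unchanged. The resulting graph $G$ is simple and bipartite, has bounded degree, and has at most $A_3n$ edges for a constant $A_3$.

Let $c:=2^{1/A_3}$, and fix a rational number between $A_1$ and $2A_1$ for use in place of $A_1$. By (2), an estimate of $Z(G,\lambda)$ within a factor $c^{|E|}\le2^n$ confines $\beta^{k\operatorname{mc}(H)}$ to a known interval. The ratio of its endpoints is at most $64^n$: a factor $4^n$ comes from (2), $4^n$ from the estimate, $2^n$ from the rounding, and $2^n$ from $A_1$. By the choice of $k$, this determines $\operatorname{mc}(H)$ to within $\gamma n$, and (D) completes the proof. $\square$

## 5 General antifactors

We turn to arbitrary sets $B_v$. The model of [6] has a vertex $t$ with no forbidden degrees. Suppose that $v$ has an edge of unit weight and capacity to $t$. Summing over this edge replaces the constraint at $v$ by a factor equal to $1$ or $2$, because $B_v$ contains no two consecutive integers.

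We show that factors whose values are within a ratio of two can be handled whatever the degrees. For Boolean variables and functions of $k\ge2$ arguments, McQuillan [19, Theorem 5] allows ratios below $(2k-1)/(2k-3)$, a bound that tends to $1$. Our proof combines the squaring argument of Knabe [16] with the comparison argument of Holley and Stroock [14].

Let each edge $e$ of a simple graph carry a variable $x_e$ with a finite domain and positive weights $\nu_e$. Let each vertex $v$ carry a function $g_v$ of the variables on its edges, with values in $[1,\kappa]$. Define the distribution
$$\pi(x)\propto\prod_e\nu_e(x_e)\prod_vg_v(x).$$
On $L^2(\pi)$, let $Q_e$ be the orthogonal projection $\phi\mapsto\phi-\mathbb E[\phi\mid x_{E\setminus\{e\}}]$, and let $L:=\sum_eQ_e$.

**Lemma 9.** *Every nonzero eigenvalue of $L$ is at least $2/\kappa-1$.*

*Proof.* Let $L_v$ be the sum of $Q_e$ over the edges at $v$. Condition on all variables away from $v$. Since the graph is simple, each $g_u$ with $u\ne v$ depends on at most one remaining variable. The conditional law is therefore $\pi'=g_v\nu/a$, where $\nu$ is a product distribution and $a=\mathbb E_\nu g_v$.

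A variance is a minimum of mean square deviations, and $\nu/a\le\pi'\le\kappa\nu/a$. Applying the Efron–Stein inequality to $\nu$ in the middle step, we get
$$\operatorname{Var}_{\pi'}\phi\le\frac\kappa a\operatorname{Var}_\nu\phi\le\frac\kappa a\sum_{e\ni v}\min_{\psi_e}\mathbb E_\nu(\phi-\psi_e)^2\le\kappa\sum_{e\ni v}\min_{\psi_e}\mathbb E_{\pi'}(\phi-\psi_e)^2,$$
where $\psi_e$ ranges over the functions that do not depend on $x_e$. The last sum is $\langle\phi,L_v\phi\rangle_{\pi'}$. This holds for every conditioning, so the nonzero eigenvalues of $L_v$ are at least $1/\kappa$. That is, $L_v^2\succeq L_v/\kappa$.

If $e$ and $e'$ have no common end, then $x_e$ and $x_{e'}$ are independent given the other variables. Hence $Q_e$ and $Q_{e'}$ commute, and $Q_eQ_{e'}\succeq0$. Every other pair of distinct edges has exactly one common end. Since $\sum_vL_v=2L$, we conclude that
$$L^2\succeq L+\sum_v\left(L_v^2-L_v\right)\succeq L+2\left(\frac1\kappa-1\right)L=\left(\frac2\kappa-1\right)L.\qquad\square$$

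**Theorem 10.** *Let $G$ be a loopless multigraph with positive rational weights $\lambda_e$, integer capacities $u_e$ given in unary, and sets $B_v$ containing no two consecutive integers. Suppose that $B_t=\emptyset$ for some vertex $t$, and that every other vertex has an edge of weight $1$ and capacity $1$ to $t$. Then there is an FPRAS for the sum of $\prod_e\lambda_e^{x_e}$ over the integer vectors $0\le x\le u$ with $\sum_{e\ni v}x_e\notin B_v$ for all $v$.*

*Proof.* Sum out one such edge at each $v\ne t$. This leaves a function $g_v$ with values in $\{1,2\}$, and we put $g_t:=1$. Merge each class of parallel edges into one variable equal to their sum, computing its weights by convolution. The graph is now simple, and the domains have polynomial size.

Let $n:=|V|$, and change each value $2$ of each $g_v$ to $\kappa:=2-\epsilon/n$. This multiplies the sum by a number between $1-\epsilon/2$ and $1$.

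Consider the Markov chain that resamples a uniformly chosen variable from its conditional distribution. If there are $m$ variables, its transition operator is $I-L/m\succeq0$. The kernel of $L$ consists of the constants, because $\pi$ has full support. By Lemma 9 the spectral gap is at least $\epsilon/(2nm)$. Since $\log(1/\min_x\pi(x))$ is polynomial in the input size, the chain mixes in polynomial time. The same is true when some of the $g_v$ are replaced by $1$.

Finally, introduce the functions $g_v$ one at a time, starting from the product measure, whose total weight is explicit. Each ratio of consecutive total weights is the expectation of a function with values in $[1,2]$, under a distribution that we can sample approximately. Polynomially many samples estimate all $n$ ratios to relative error $\epsilon/(4n)$ with probability at least $3/4$. Their product gives the required estimate. $\square$

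## 6 Conclusion

We determined the approximability of $Z(G,\lambda)$ on general graphs for every positive rational $\lambda$. There is an FPTAS from $\lambda=1$ upward, and approximation is NP-hard below $1$. Matchings have no such threshold.

For $\lambda$ near $1$, the degree bound of four in Theorem 8 is unlikely to be improved. With $\tau:=(1+\sqrt5)/2$, the Fibonacci sequence $f_k$ is a positive combination of $\tau^k$ and $(-1/\tau)^k$. So on graphs of maximum degree three and for $\lambda<1$, $Z(G,\lambda)$ is the partition function of a ferromagnetic two-spin system. Its approximation reduces to approximately counting independent sets in bipartite graphs [11], which is not believed to be NP-hard.

The main open problem is whether general antifactors with unit weights can be counted approximately on every graph. Theorem 10 needs the edges to $t$, and Theorem 8 shows that without them a proof would have to make use of the unit weights. We do not know the answer even when each vertex has a single forbidden degree.
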